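# Three Classes Defeat Random Restarts and Power EM in the Naive Bayes Model

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that restarting or pre-training the Expectation-Maximization algorithm can fail at an exponential rate as soon as a Naive Bayes model has three classes. We give a model with ten binary features and three classes of disjoint supports, the smaller two having weights $\varepsilon$ and $\varepsilon^2$. On this model EM never approaches the maximum likelihood, except with probability $\exp(-\Omega(1/\varepsilon))$. This holds for every initialization whose probabilities are bounded away from zero and carry a little noise, even if it depends on the data and fits extra classes.

For $n$ conditionally i.i.d. binary features, we give three classes on which EM needs $e^{\Omega(n)}$ iterations from *every* centered start with weights bounded below and $o(n)$ bits of precision, with or without Power EM pre-training. An analogous statement holds for three well-separated Gaussians on the line. In all cases the cause is the power iteration hidden in EM, which hands an entire group of rare classes to a single fitted class.

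## 1 Introduction

The *Expectation-Maximization (EM)* algorithm [DLR77] is the standard way to fit a mixture model. Its global behavior is well understood for balanced mixtures of two Gaussians [XHM16, DTZ17]. Daskalakis, Tzamos and Zampetakis [DTZ18] carried this theory over to the *Naive Bayes model*. For two balanced classes and i.i.d. binary features, they proved geometric convergence from any non-trivial start that respects the symmetry of the features. They also observed that EM performs a power iteration when the fitted classes are nearly equal, and used this regime, "Power EM," to let EM compute its own initialization.

With more classes a single run can fail, so in practice one restarts EM many times or pre-trains it. The known lower bounds leave room for both remedies when the number $k$ of classes is fixed. Jin et al. [JZB+16] construct mixtures of $k$ Gaussians on which EM, with fixed weights and seeds drawn from the data, succeeds with probability at most $e^{-\Omega(k)}$. Zhang et al. [ZZX+26] show that a gradient variant of EM can stall in high dimension with probability at least $1-1/k$. Naim and Gildea [NG12] document slow convergence when overlapping components have unbalanced weights.

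On the positive side, Balanov and Bendory [BB26] prove that EM with learned weights converges for every Gaussian location mixture on the line, from all distinct initial means, provided enough components are fitted. They also exhibit a three-component saddle whose linearized escape time is exponential.

We ask whether polynomially many restarts, or a pre-training step, make EM efficient for a fixed number of well-separated classes. We show that for broad families of initializations the answer is no, already for three classes. We study population EM with learned weights, and treat finite samples at the end.

**Our Results.** Our main theorem concerns the unmodified algorithm, and the failure it describes is permanent.

**Theorem 1** (Exponentially Many Restarts)**.** *There is an identifiable three-class Naive Bayes model with ten binary features and smallest weight $\varepsilon^2$ with the following property. Take any start, with any number of classes, whose weights and probabilities are bounded away from zero, and add independent uniform noise of width $\mathrm{poly}(\varepsilon)$ to its feature probabilities. Except with probability $\exp(-\Omega(1/\varepsilon))$, the likelihood of the EM iterates stays bounded away from its maximum forever.*

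A list of $O(\varepsilon^{-2})$ samples already displays all three classes. So the number of restarts is exponential in a power of the sample size needed to learn the model.

In the i.i.d. setting of [DTZ18] we need no randomness at all. Call a start *centered* if it reproduces the feature marginals of the data, as the output of every M-step does.

**Theorem 2** (No Good Start)**.** *There is a three-class Naive Bayes model with $n$ i.i.d. binary features and weights $\Omega(n^{-2})$ on which symmetry-aware EM needs $e^{\Omega(n)}$ iterations from every centered start whose weights are bounded below and whose biases have $o(n)$ bits. The same holds after Power EM pre-training.*

**Theorem 3** (Gaussians)**.** *There is a mixture of three unit-variance Gaussians on the line, with separation $\Omega(\Delta)$ and weights $\Omega(\Delta^{-3/2})$, on which EM needs $e^{\Omega(\sqrt\Delta)}$ iterations from every start whose weights are bounded below and whose means are bounded and have $o(\sqrt\Delta)$ bits.*

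Thus the global convergence of [BB26] can take exponential time from all of these starts at once.

When the fitted classes begin close together, no special construction is needed.

**Theorem 4** (Power EM Merges Rare Classes)**.** *Consider a Naive Bayes model with one common class and an arbitrary group of rare classes of total weight $\pi$. Suppose that two features indicate membership in the group, and that the common class has full support on the other features. Started from small random perturbations of a single class, EM fits the whole group with one class, except with probability $\exp(-\Omega(\pi^{-1/2}))$.*

**Theorem 5** (Finite Samples)**.** *Theorems 1 and 4 hold for EM on $N$ samples, for every $N$ above a polynomial in the inverse of the smallest weight.*

Theorems 1–5 are stated precisely as Theorems 6–10 in Sections 3–7. The pre-training claim is Corollary 1.

All the proofs exploit two time scales. Initially every fitted class consists mostly of common data, and it takes polynomially many iterations to shed that data. During each of these iterations, the power iteration multiplies by a constant the differences between the classes' claims on the rare data. Two classes can therefore both keep a share of the rare group only if they were tied to exponential precision.

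The power iteration viewpoint is due to [DTZ18], and trapping EM by giving a cluster too few fitted classes is the idea of [JZB+16]. What is new is that EM produces this wrong allocation by itself, outside an exponentially thin set of starts.

Our hypotheses exclude starts in which some fitted class has a negligible share of the common data. Examples are a seed placed on a rare data point, or a number of seeds exceeding the inverse of the smallest weight, as in the algorithm of Dasgupta and Schulman [DS07]. We have not optimized any constants.

## 2 Preliminaries

A Naive Bayes model with $m$ classes and $d$ features is a distribution $R(x)=\sum_{c=1}^m\rho_c\prod_{i=1}^dA_{ci}(x_i)$. For a data distribution $P$, one EM iteration is

$$
w_c(x)=\frac{\rho_c\prod_iA_{ci}(x_i)}{R(x)},\qquad 
\rho_c'=\mathbb E_P[w_c],\qquad 
A'_{ci}(s)=\frac{\mathbb E_P[w_c\mathbf 1_{x_i=s}]}{\rho'_c}.
\tag{2.1}
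$$

A prime on a parameter denotes the next iterate, and a superscript $(t)$ denotes the $t$-th iterate. All starts have positive parameters. The divergence $\mathrm{KL}(P\|R^{(t)})$ is non-increasing in $t$ [DLR77]. We write $\operatorname{osc}$ for the maximum minus the minimum of a vector or function.

### 2.1 The Marked Case

Suppose that there are $r\ge2$ binary features, called *markers*, and $n$ further features $y=(y_1,\dots,y_n)$, called *attributes*. Thus $d=r+n$. We call $P$ *marked* if

$$
P(\mathbf 0,y)=(1-\pi)B(y),\qquad P(\mathbf 1,y)=\pi Q(y)
$$

for distributions $B$ and $Q$, where $B$ has full support and $0<\pi\le 1/2$. So $B$ describes the common data and $Q$ the rare group.

Let $p_{cj}$ be the probability that marker $j$ equals $1$ in fitted class $c$. From now on $A_{ci}$ refers to attributes only, and $A_c(y)=\prod_iA_{ci}(y_i)$. After one iteration the parameters $p_{c1},\dots,p_{cr}$ have a common value $p_c$.

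- A start is *$\delta$-balanced* if $\rho_c\ge\delta$ and $p_{cj}\le1-\delta$ for all $c,j$.
- A random start is *$M$-smooth* if, for every $c$, the pair $(p_{c1},p_{c2})$ has density at most $M$ conditionally on all other parameters.
- A run *collapses* if $p_c^{(t)}\to0$ for all classes but one.

Adding independent uniform noise of width $\sigma$ to the marker parameters makes any start $\sigma^{-2}$-smooth. Let $\mathrm{TC}(Q)$ be the minimum of $\mathrm{KL}(Q\|A)$ over product distributions $A$.

**Lemma 1** (Cost of Collapse)**.** *If a run collapses, then $\mathrm{KL}(P\|R^{(t)})\ge\pi\,\mathrm{TC}(Q)$ for all $t$.*

The proof is in Appendix A.1.

To describe the dynamics, put

$$
g_c(y)=\log\Big(\rho_cA_c(y)\prod_j(1-p_{cj})\Big),\qquad h_c=\sum_j\log\frac{p_{cj}}{1-p_{cj}}.
$$

The responsibilities $u_c(y)=w_c(\mathbf 0,y)$ and $v_c(y)=w_c(\mathbf 1,y)$ are proportional, as functions of $c$, to $e^{g_c(y)}$ and $e^{g_c(y)+h_c}$. Let

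$$
a_c=(1-\pi)\,\mathbb E_B[u_c],\qquad b_c=\pi\,\mathbb E_Q[v_c],
$$

and define $a_{ci}(s)$ and $b_{ci}(s)$ by inserting $\mathbf 1_{y_i=s}$ in these expectations. Substituting $\rho_c'=a_c+b_c$, $p'_c=b_c/\rho_c'$ and $A'_{ci}=(a_{ci}+b_{ci})/\rho'_c$ gives the following.

**Lemma 2** (Marked EM Update)**.** *We have $h_c'=r\log(b_c/a_c)$ and $g'_c=G_c+E_c$, where*

$$
G_c(y)=\sum_i\log a_{ci}(y_i)-(n-1)\log a_c,
$$

$$
E_c(y)=\sum_i\log\Big(1+\frac{b_{ci}(y_i)}{a_{ci}(y_i)}\Big)-(d-1)\log\Big(1+\frac{b_c}{a_c}\Big).
$$

Since $b_c$ contains the factor $e^{h_c}$, differences between the $h_c$ are multiplied by roughly $r$ in each step. This is the power iteration. It affects $g$ only through $E_c$, which is small while the classes consist mostly of common data.

## 3 Ten Binary Features Non-Convergence

Take eight markers and two binary attributes, and let $P_\varepsilon$ be the following model.

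| weight | markers | attributes |
|---|---|---|
| $1-\varepsilon-\varepsilon^2$ | all $0$ | uniform on $\{0,1\}^2$ |
| $\varepsilon$ | all $1$ | $00$ |
| $\varepsilon^2$ | all $1$ | $11$ |

The support of a product distribution is a subcube, and the two rare points have no neighbors in the support of $P_\varepsilon$. Each therefore needs a class of its own, and the three-class representation is unique.

**Theorem 6.** *There are absolute constants $c_0,\varepsilon_0>0$ such that the following holds for $\varepsilon\le\varepsilon_0$ and $\delta\ge\varepsilon^{1/100}$. Run EM on $P_\varepsilon$, with any number of classes, from an $M$-smooth $\delta$-balanced start with $A_{ci}(s)\ge\delta$ for all $c,i,s$. With probability at least*

$$
1-M\exp(-c_0\delta^{88}/\varepsilon),
$$

*the run collapses and $\mathrm{KL}(P_\varepsilon\|R^{(t)})\ge\varepsilon^2\log(1/\varepsilon)$ for all $t$.*

The proof is in Appendix B. By a union bound, $\exp(\Omega(1/\varepsilon))$ such starts all fail with high probability when $\delta$ is fixed and $M$ is polynomial in $1/\varepsilon$. This is so even if each start is chosen after seeing the earlier runs.

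**Remark.** Equal weights with independent uniform parameters in $[1/4,3/4]$ give $M=4$. For uniform parameters in $(0,1)$ and fixed $m$, conditioning on the event that they all lie in $[\delta,1-\delta]$, with $\delta=\varepsilon^{1/100}$, gives only the weaker bound $O(\varepsilon^{1/100})$ on the success probability.

## 4 Many i.i.d. Features

Now let there be $n$ binary features that are i.i.d. given the class. The three classes have biases $0,\frac12,1$ and weights $1-\pi,\frac\pi2,\frac\pi2$, where $\pi=n^{-2}$. The feature marginal is $\bar p=3\pi/4$.

As in Section 4 of [DTZ18], each fitted class has one bias $p_c$ for all features, a property that (2.1) preserves. If $z$ is the number of ones in a sample, the iteration is

$$
w_c(z)\propto\rho_cp_c^z(1-p_c)^{n-z},\qquad \rho_c'=\mathbb E[w_c],\qquad p_c'=\frac{\mathbb E[zw_c]}{n\rho_c'}.
$$

**Theorem 7.** *Fix $\delta>0$ and let $n$ be large enough. Suppose that the initial weights are at least $\delta$, that the initial biases lie in $(0,1/n]$, and that any two of these biases are either equal or at least $2^{-\delta n/20}$ apart. Then for all $t\le e^{n/10}$ the fitted biases take at most one value larger than $1/n$. In particular, one of the true biases is at distance at least $1/4$ from every fitted bias.*

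The proof is in Appendix C. A centered start has $\sum_c\rho_cp_c=\bar p$, so $p_c\le\bar p/\delta\le1/n$ holds automatically.

## 5 Mixtures of Three Single Dimensional Gaussians

Let $\pi=\Delta^{-3/2}$ and

$$
P=(1-\pi)\,\mathcal N(0,1)+\tfrac\pi2\,\mathcal N(\Delta,1)+\tfrac\pi2\,\mathcal N(\tfrac54\Delta,1).
$$

EM fits $\sum_c\rho_c\,\mathcal N(\theta_c,1)$ by the updates $\rho_c'=\mathbb E_P[w_c]$ and $\theta_c'=\mathbb E_P[xw_c]/\rho_c'$, where $w_c(x)$ is the posterior probability of class $c$.

**Theorem 8.** *For every $\delta>0$ there are $c_0,C>0$ such that the following holds for large $\Delta$. Suppose that initially $\rho_ce^{-\theta_c^2/2}\ge\delta$ for all $c$, and that any two initial means are either equal or at least $2^{-c_0\sqrt\Delta}$ apart. Then for all $t\le e^{\sqrt\Delta/20}$ the fitted means take at most one value larger than $C$. In particular, one of the true means is at distance at least $\Delta/8$ from every fitted mean.*

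The proof is in Appendix D. Some bound on $t$ is unavoidable here, by the convergence theorem of [BB26].

## 6 Pre-Training via "Power EM"

Power EM starts all classes near the product of the feature marginals. In this regime an arbitrary rare group is merged, and two markers suffice.

**Theorem 9.** *Fix $r\ge2$, $\delta>0$, a product distribution $B$ of full support on finitely many finite-valued attributes, and any distribution $Q$ on these attributes. There is $c_0>0$ such that the following holds for all small enough $\pi$. Run EM on the corresponding marked distribution from an $M$-smooth $\delta$-balanced start in which*

$$
|\log A_{ci}(s)-\log A_{ji}(s)|\le\sqrt\pi\qquad\text{for all classes }c,j\text{ and all }i,s.
$$

*Then the run collapses with probability at least $1-M\exp(-c_0/\sqrt\pi)$.*

The proof is in Appendix E.

### 6.1 Power Pretrained EM

The algorithm of [DTZ18] enlarges the iterate after the pre-training phase. For the model of Section 4, its multi-class version is as follows.

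1. Choose a centered start.
2. Run EM for $L$ steps.
3. Multiply all deviations $p_c-\bar p$ by a common factor, at least $1$, that keeps the biases positive. Then resume EM.

**Corollary 1.** *Fix $\delta>0$ and let $n$ be large enough. Suppose that $L\le\delta n/16$, that the initial weights are at least $\delta$, and that distinct initial biases are at least $2^{-\delta n/200}$ apart. Then the conclusion of Theorem 7 holds for the iterates of step 3.*

The proof is at the end of Appendix C.

## 7 Non-Convergence with Finite Samples

Finite sample EM is (2.1) with $P$ replaced by the empirical distribution.

**Theorem 10.** *Let $\pi$ be the total weight of the rare group. The bounds on the probability of collapse in Theorems 6 and 9 hold, with a smaller $c_0$, for EM on $N\ge\pi^{-3}$ samples. The start may depend on the samples, provided that it satisfies the hypotheses conditionally on them.*

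The proof is in Appendix F.

## A General Facts on Marked Distributions

Let $\mu$ be the smallest positive value of $P$, and let $D=d\log(1/\mu)$.

### A.1 Collapse

By (2.1), the new probability of each coordinate of $x$ in class $c$ is at least $P(x)w_c(x)/\rho_c'$. Jensen's inequality then gives

$$
R'(x)\ge\sum_c\rho_c'\Big(\frac{P(x)w_c(x)}{\rho_c'}\Big)^d\ge P(x)^d.
\tag{A.1}
$$

*Proof of Lemma 1.* By (A.1), for $t\ge1$ the event that all markers equal $1$ has probability at least $\mu^d$ under $R^{(t)}$. All classes but one contribute $o(1)$ to it. So every limit point of the conditional law $R^{(t)}(\cdot\mid\mathbf 1)$ is a product distribution.

The chain rule gives $\mathrm{KL}(P\|R^{(t)})\ge\pi\,\mathrm{KL}(Q\|R^{(t)}(\cdot\mid\mathbf 1))$. By lower semicontinuity, the limit of the left side is at least $\pi\,\mathrm{TC}(Q)$. The left side is non-increasing, so the bound holds for all $t$. ∎

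**Lemma 3** (Elimination)**.** *If, for some $T\ge1$, at most one class has $h_c^{(T)}>-3D$, then the run collapses.*

*Proof.* Let $t\ge1$. On the support of $P$ we have $\mu\le P/R\le\mu^{1-d}$, by (A.1) and $R\le1$. Since $B$ has full support, summing over $y$ gives

$$
b_c\le\mu^{1-d}\rho_cp_c^r,\qquad a_c\ge\mu\,\rho_c(1-p_c)^r.
$$

Hence $h_c'\le r(h_c+D)$. As $r\ge2$, this implies $h_c'+2D\le r(h_c+2D)$. So $h_c^{(T)}\le-3D$ forces $h_c^{(t)}\to-\infty$. ∎

### A.2 The slow variables

To cover finite samples, suppose only that $|\log B-\log B^*|\le\nu$ for a product distribution $B^*$. Put

$$
\omega=\max_{c,i,s}\frac{b_{ci}(s)}{a_{ci}(s)}\le\frac{2\pi}{\min_yB(y)\cdot\min_{c,y}u_c(y)}.
\tag{A.2}
$$

Note that also $b_c/a_c\le\omega$. Define

$$
\bar u_c=\mathbb E_{B^*}[u_c],\qquad U_{ci}(s)=\mathbb E_{B^*}[u_c\mid y_i=s],\qquad H_c(y)=\bar u_c^{\,1-n}\prod_iU_{ci}(y_i).
$$

We have $|E_c|\le2d\omega$, and replacing $B$ by $B^*$ changes $G_c$ by at most $2n\nu$. Lemma 2 therefore gives

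$$
\big|g_c'(y)-\log H_c(y)-\log\big((1-\pi)B^*(y)\big)\big|\le\zeta:=2d(\omega+\nu).
\tag{A.3}
$$

### A.3 Tie breaking

Lemma 2 defines an iteration for a fixed $g^{(0)}$ and an arbitrary $h^{(0)}\in\mathbb R^m$. Let a dot, or $\partial$, denote differentiation with respect to one coordinate of $h^{(0)}$. Put

$$
\alpha=\max_y\operatorname{osc}_c\dot g_c(y),\qquad\beta=\operatorname{osc}_c\dot h_c,
$$

so that $\alpha_0=0$ and $\beta_0=1$.

Let $Q_c$ be the law proportional to $Q(y)v_c(y)$, and let $K_{cj}=\mathbb E_{Q_c}[v_j]$. Let $\kappa$ be the largest total variation distance between two rows of the stochastic matrix $K$.

Differentiating the responsibilities gives

$$
\partial\log u_c=\dot g_c-\sum_ju_j\dot g_j,\qquad
\partial\log v_c=\dot g_c+\dot h_c-\sum_jv_j(\dot g_j+\dot h_j).
$$

These are at most $\alpha$ and $\alpha+\beta$ in absolute value. The logarithmic derivatives of the $a$'s and of the nonzero $b$'s are averages of them. In particular $|\partial\log a_c|\le\alpha$ and $|\partial\log b_c-\dot h_c+(K\dot h)_c|\le\alpha$. Since $\operatorname{osc}(K\dot h)\le\kappa\beta$, we get

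$$
\operatorname{osc}(\dot h'-r\dot h)\le r(\kappa\beta+4\alpha).
\tag{A.4}
$$

Also $|\dot E_c|\le2d\omega(2\alpha+\beta)$, and hence

$$
\alpha'\le\max_y\operatorname{osc}_c\dot G_c(y)+4d\omega(2\alpha+\beta).
\tag{A.5}
$$

**Lemma 4** (Tie Breaking)**.** *Consider an $M$-smooth start, an integer $T\ge1$ and $\eta\le1/(100T)$. Suppose that*

$$
\omega_t\le1,\qquad\kappa_t\le\eta,\qquad\alpha_{t+1}\le\tfrac78r\,\alpha_t+\eta\beta_t
$$

*for all $t<T$, every $g^{(0)}$ that the start can produce, every $h^{(0)}\in\mathbb R^m$, and every choice of the differentiated coordinate. Then the run fails to collapse with probability at most $7m^2M\sqrt D\,r^{-T/2}$.*

*Proof.* Differentiate with respect to $h_c^{(0)}$, and let $e_c$ be the $c$-th unit vector. We claim that for $t\le T$,

$$
r^{-t}\alpha_t\le8\eta,\qquad\operatorname{osc}\big(r^{-t}\dot h^{(t)}-e_c\big)\le34\eta t.
$$

Both bounds hold at $t=0$. If they hold at some $t<T$, then $r^{-t}\beta_t\le2\le r$. The hypothesis gives $r^{-t-1}\alpha_{t+1}\le7\eta+\eta$. By (A.4), the second quantity grows by at most $2\eta+32\eta$. This proves the claim.

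It follows that, for $j\ne c$, the difference $h_c^{(T)}-h_j^{(T)}$ has derivative at least $r^T/2$ in $h_c^{(0)}$ on the whole real line. Call $c$ and $j$ *tied* if $|h_c^{(T)}-h_j^{(T)}|<3D$. With everything else fixed, a tie confines $h_c^{(0)}$ to an interval of length $\ell=12Dr^{-T}$.

Now condition on all initial parameters except $(p,q)=(p_{c1},p_{c2})$. Put $s=(1-p)(1-q)$ and $z=pq$. Then $g^{(0)}$ depends on $(p,q)$ only through $s$, and $h_c^{(0)}=\log(z/s)+\text{const}$. Since $z\le1$, for each $s$ a tie confines $z$ to a set of length at most $\ell$.

The map $(p,q)\mapsto(s,z)$ is at most two-to-one and has Jacobian $|p-q|$. Treating the strip $|p-q|\le\sqrt\ell$ separately, the pairs $(p,q)$ that lead to a tie have area at most $2\sqrt\ell+2\ell/\sqrt\ell=4\sqrt\ell$. So some two classes are tied with probability at most

$$
\binom m2\,4M\sqrt\ell\le7m^2M\sqrt D\,r^{-T/2}.
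$$

Finally, $\omega_{T-1}\le1$ gives $h_c^{(T)}\le0$ for all $c$. If there is no tie, at most one class has $h_c^{(T)}>-3D$, and Lemma 3 applies. ∎

## B Proof of Theorem 6

Here $r=8$, $n=2$, $d=10$, and $B^*$ is uniform. We prove collapse for every marked distribution in which $Q$ is supported on $\{00,11\}$ and

$$
\nu\le\varepsilon,\qquad\pi\in[\varepsilon/2,2\varepsilon],\qquad Q(11)/Q(00)\in[\varepsilon/2,2\varepsilon].
\tag{B.1}
$$

Set

$$
\tau=\delta^{11},\qquad\sigma=\tau^4/3,\qquad\eta=1000\varepsilon/\sigma^2,\qquad T=\lfloor1/(100\eta)\rfloor.
$$

Since $\delta^{88}/\varepsilon\ge\varepsilon^{-0.12}$, for small $\varepsilon$ we have $T\ge1$ and $T=\Theta(\delta^{88}/\varepsilon)$. Initially $u_c(y)\ge\tau$, because the numerator in (2.1) has eleven factors that are each at least $\delta$, and the denominator is at most $1$.

**A potential.** Let $\Phi_{ci}=\frac12\log U_{ci}(0)+\frac12\log U_{ci}(1)$. We claim that

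$$
\Phi'_{ci}\ge\Phi_{ci}-2\zeta.
\tag{B.2}
$$

By symmetry take $i=1$. Let $S=\sum_cH_c$, so that $u_c'\ge e^{-2\zeta}H_c/S$ by (A.3). With uniform expectations,

$$
\mathbb E_{y_1}S(y_1,y_2)=\sum_cU_{c2}(y_2)=1\qquad\text{for each }y_2.
$$

In particular $S\le2$. The function $U_{c2}/\bar u_c$ is a probability density in $y_2$. Writing $\tilde{\mathbb E}$ for expectation under it, we get

$$
U'_{c1}(y_1)\ge e^{-2\zeta}\,U_{c1}(y_1)\,\tilde{\mathbb E}[1/S]\ge e^{-2\zeta}\,U_{c1}(y_1)\big/\tilde{\mathbb E}[S].
$$

Take logarithms and average over $y_1$. Since $\mathbb E_{y_1}\log\tilde{\mathbb E}[S]\le\log\tilde{\mathbb E}\,\mathbb E_{y_1}[S]=0$, we obtain (B.2).

**The slow phase.** We show by induction that $u_c^{(t)}\ge\sigma$ for all $t\le T$, whatever $h^{(0)}$ is. Suppose that this holds up to some time $t<T$. At all these times (A.2) gives $\omega\le20\varepsilon/\sigma$, and hence $2\zeta\le\eta$.

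By (B.2), $\Phi_{ci}^{(t)}\ge\log\tau-0.01$. Since $U_{ci}\le1$, this gives $U_{ci}^{(t)}\ge e^{-0.02}\tau^2$. Using $\bar u_c\le1$ and $S\le2$,

$$
u_c^{(t+1)}\ge e^{-0.05}\tau^4/2\ge\sigma.
$$

**The hypotheses of Lemma 4.** Let $t<T$. We have just seen that $40\omega\le\eta$. Write $v_c(y)=u_c(y)e^{h_c}/\sum_ju_j(y)e^{h_j}$. Since all $u_j(y)$ lie in $[\sigma,1]$, we have $v_c(11)/v_c(00)\le\sigma^{-2}$. Therefore

$$
\kappa\le\max_{c,j}d_{\mathrm{TV}}(Q_c,Q_j)\le\max_cQ_c(11)\le2\varepsilon/\sigma^2\le\eta.
$$

The derivative $\dot G_c$ is a sum of three terms, each at most $\alpha$ in absolute value. So (A.5) gives

$$
\alpha'\le(6+80\omega)\alpha+40\omega\beta\le7\alpha+\eta\beta.
$$

Lemma 4 now applies, with $m\le1/\delta$ and $D=O(\log(1/\varepsilon))$. The factor $7m^2\sqrt D$ is polynomial in $1/\varepsilon$ and is absorbed by decreasing $c_0$.

For $P_\varepsilon$, the quantity $\mathrm{TC}(Q)$ is the entropy of a bit of bias $\varepsilon/(1+\varepsilon)$, and $\pi=\varepsilon(1+\varepsilon)$. So $\pi\,\mathrm{TC}(Q)\ge\varepsilon^2\log(1/\varepsilon)$, and Lemma 1 finishes the proof. ∎

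## C Proofs of Theorem 7 and Corollary 1

Classes with equal biases keep equal biases and act as one class, so we merge them. If only one class remains, there is nothing to prove. Otherwise order the biases as $p_1>p_2>\cdots$. The laws proportional to $P(z)w_c(z)$ are exponential tilts of one another, so EM preserves this order.

Let $\xi=e^{-n/8}$ and $u_c=w_c(0)$. Hoeffding's inequality gives $P(0<z<n/4)\le\pi\xi$. By Jensen's inequality within each class,

$$
\sum_j\rho_j'(1-p_j')^n\le\mathbb E[(1-z/n)^n]\le P(0)+\pi\xi+\pi(3/4)^n\le P(0)+\xi.
$$

Also $\rho_c'(1-p_c')^n\ge\rho_c'-n\rho_c'p_c'\ge P(0)u_c-\mathbb E[zw_c]$. Dividing, and using $P(0)\ge1/2$, we obtain

$$
u_c'\ge u_c-2\,\mathbb E[zw_c]-2\xi.
\tag{C.1}
$$

**The slow phase.** Initially $u_c\ge\delta(1-1/n)^n\ge\delta/4$. Since $\mathbb E[z]=3/(4n)$, (C.1) shows that $u_c$ loses at most $2/n$ per step. So for $t\le T:=\lfloor\delta n/16\rfloor$,

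$$
u_c\ge\delta/8,\qquad\rho_c'\ge\delta/9,\qquad np_c'\le9/(\delta n)\le1.
$$

Let $\Gamma=\log\frac{p_1}{1-p_1}-\log\frac{p_2}{1-p_2}$. Let $\lambda$ be the law proportional to $P(z)w_1(z)$, and $\tilde\lambda$ the law proportional to $z\lambda(z)$. The ratio $w_2/w_1$ is proportional to $e^{-\Gamma z}$. Since $\mathbb E_\lambda[z]=np_1'\le1$, Jensen's inequality gives $\mathbb E_\lambda[e^{-\Gamma z}]\ge e^{-\Gamma}$. Therefore

$$
e^{-\Gamma'}\le\frac{p_2'}{p_1'}=\frac{\mathbb E_{\tilde\lambda}[e^{-\Gamma z}]}{\mathbb E_\lambda[e^{-\Gamma z}]}\le\mathbb E_{\tilde\lambda}\big[e^{-\Gamma(z-1)}\big].
$$

The largest new bias is at least the average $\bar p$, so $\mathbb E[zw_1]\ge n\delta\bar p/9\ge3\pi$. Hence $\tilde\lambda(z\le3)\le\xi$. Put $s=\exp(-\min(\Gamma,n/20))$. Then

$$
e^{-\Gamma'}\le\xi+(1-\xi)s^3\le s^3+3\xi(1-s)\le s^2,
$$

where the last step uses $3\xi\le e^{-n/10}\le s^2$. Thus

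$$
\Gamma'\ge\min(2\Gamma,\;n/10).
\tag{C.2}
$$

Initially $\Gamma\ge p_1-p_2\ge2^{-\delta n/20}$. So at time $T$ we have $\Gamma\ge n/10$. Since $p_1\le1/n$, this gives $p_c\le e^{-n/10}$ for all $c\ge2$.

**The trap.** Suppose that at some time $t\ge T$ every class $c\ge2$ has $p_c\le e^{-n/10}$ and $u_c\ge\delta/16$. In the M-step that produced these parameters, those classes together received mass at most $\sum_{c\ge2}n\rho_cp_c\le ne^{-n/10}$ from the event $z\ge1$. Consequently

$$
\rho_1p_1\ge\bar p-e^{-n/10}\ge\frac\pi8,\qquad
\rho_1(1-p_1)\ge\mathbb E\Big[\Big(1-\frac zn\Big)\mathbf 1_{z\ge1}\Big]-ne^{-n/10}\ge\frac\pi8.
$$

So each of $\rho_1$, $p_1$ and $1-p_1$ is at least $\pi/8$. For $c\ge2$ and $z\ge n/4$ this gives

$$
w_c(z)\le e^{-n^2/40}(8n^2)^{n+1}\le e^{-n}.
$$

Hence $\mathbb E[zw_c]\le n(\pi\xi+e^{-n})\le\xi$. Since $\rho_c'\ge\delta/17$, we get $p_c'\le e^{-n/10}$. By (C.1), $u_c'\ge u_c-4\xi$.

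At time $T$ we had $u_c\ge\delta/8$. So the two conditions persist for $\lfloor\delta/(64\xi)\rfloor\ge e^{n/10}$ further steps. This proves Theorem 7. ∎

*Proof of Corollary 1.* We may assume that there are at least two distinct biases. The $L$ pre-training steps lie in the slow phase. After them the weights are at least $\delta/9$, and $\Gamma\ge2^{-\delta n/200}$ by (C.2). Since $\bar p\le p_1\le1/n$,

$$
p_1-p_2=p_1(1-p_2)(1-e^{-\Gamma})\ge2^{-\delta n/180}.
$$

Step 3 keeps the iterate centered, leaves the weights unchanged and does not decrease this gap. The proof of Theorem 7 used only the gap between the two largest distinct biases, so it applies with $\delta/9$ in place of $\delta$. ∎

## D Proof of Theorem 8

Merge classes with equal means. If one class remains there is nothing to prove, so let $\theta_1>\dots>\theta_m$ with $m\ge2$. Implicit constants depend only on $\delta$. Let $Q$ be the equal mixture of the two rare components, and let $f=\pi\Delta=\Delta^{-1/2}$. Define

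$$
S(x)=\sum_c\rho_ce^{\theta_cx-\theta_c^2/2},\qquad Z(s)=\mathbb E_{\mathcal N(0,1)}\frac{e^{sx}}{S(x)},\qquad Z_Q(s)=\mathbb E_Q\frac{e^{sx}}{S(x)},
$$

$$
F=\frac{d}{ds}\log Z,\qquad F_Q=\frac d{ds}\log Z_Q,\qquad\omega=\frac{\pi Z_Q}{(1-\pi)Z+\pi Z_Q}.
$$

Write $\omega_c=\omega(\theta_c)$. The update satisfies

$$
\theta_c'=(1-\omega_c)F(\theta_c)+\omega_cF_Q(\theta_c),\qquad\sum_c\rho_c'\omega_c=\pi.
\tag{D.1}
$$

The functions $F$, $F_Q$ and $(1-\omega)F+\omega F_Q$ are derivatives of logarithms of Laplace transforms, so they are increasing. In particular the order of the means is preserved. Completing the square shows that $F_Q(s)$ is a convex combination of $F(s+\Delta)$ and $F(s+\frac54\Delta)$. We use three facts.

**(a)** The derivative of $F$ is the variance of the density proportional to $e^{-x^2/2+sx}/S(x)$. A density $e^{-V}$ with $V''\ge1$ has variance at most $1$ [BL76], and $\log S$ is convex. So $F$ is $1$-Lipschitz, and $0\le F_Q-F\le\frac54\Delta$. Moreover

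$$
\frac d{ds}\log\omega=(1-\omega)(F_Q-F)\ge0,
$$

so (D.1) gives $\omega_1\ge\pi$.

**(b)** Integration by parts shows that $s-F(s)$ is an average of $\frac d{dx}\log S$, which lies in $[\theta_m,\theta_1]$. Hence

$$
F(\theta_m)\le0\le F(\theta_1),\qquad F_Q(\theta_1)\ge\Delta,\qquad F_Q-F\ge\Delta-(\theta_1-\theta_m).
$$

Together with (a), this shows that $\theta_1'\ge f$ always.

**(c)** Since $S$ has mean $1$ under $\mathcal N(0,1)$, Jensen's inequality gives $\log Z(s)\ge\mathbb E_{\mathcal N(0,1)}[sx-\log S]\ge0$ for every $s$. As $F$ is $1$-Lipschitz, $\log Z(s-F(s))\le\log Z(s)-F(s)^2/2$. Therefore $\log Z(s)\ge F(s)^2/2$.

**The slow phase.** Let $\Phi_c=\log\rho_c-\theta_c^2/2$, which is initially at least $\log\delta$. Since $\rho_c'\ge(1-\pi)e^{\Phi_c}Z(\theta_c)$, fact (c) gives

$$
\Phi_c'\ge\Phi_c+\log(1-\pi)-\tfrac12\big(\theta_c'^2-F(\theta_c)^2\big).
$$

Suppose that $\Phi_c\ge\log\delta-1$ for all $c$. Then all $|\theta_c|$ and $|F(\theta_c)|$ are $O(1)$, and $\rho_c'=\Omega(1)$. By (D.1) we get $\omega_c=O(\pi)$ and $0\le\theta_c'-F(\theta_c)=O(f)$. Hence $\Phi_c'\ge\Phi_c-O(f)$. The supposition therefore holds up to some time $T=\Theta(\sqrt\Delta)$.

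During this phase let $\Gamma=\theta_1-\theta_2$. On $[\theta_2,\theta_1]$ we have $F_Q-F\ge\Delta/2$ and $\omega\le1/2$, so $\omega_2\le\omega_1e^{-\Gamma\Delta/4}$. By (D.1) and the monotonicity of $F$ and $F_Q$,

$$
\Gamma'\ge(\omega_1-\omega_2)\big(F_Q(\theta_2)-F(\theta_2)\big)\ge\frac f2\big(1-e^{-\Gamma\Delta/4}\big)\ge\min(2\Gamma,\,f/4).
$$

The last step uses $1-e^{-x}\ge\frac12\min(x,1)$ and $f\Delta\ge32$. Choose $c_0$ so that $c_0\sqrt\Delta\le T$. Then $\Gamma\ge f/4$ at time $T$.

**The trap.** At time $T$ the following conditions hold for some $W=O(1)$:

$$
\max(\theta_2-\theta_m,\ \theta_2)\le W,\qquad\theta_1-\max(\theta_2,0)\ge f/4,\qquad\rho_1\ge\pi/2.
\tag{D.2}
$$

Suppose that they hold at some time $t\ge T$, with $W=O(1)$. Put $s=\max(\theta_2,0)$ and $\gamma=\theta_1-s$. We claim that

$$
\omega(s)\le e^{-\sqrt\Delta/10}.
\tag{D.3}
$$

By (c), $\omega(s)\le2\pi Z_Q(s)$. We also use that $\mathbb E_Q[e^{-ax}]\le e^{-a\Delta+a^2/2}$ for $a\ge0$.

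*Case $\gamma\le\Delta/2$.* Use $S(x)\ge\rho_1e^{\theta_1x-\theta_1^2/2}$ and $\theta_1^2/2\le0.6\gamma^2+3s^2$. These give

$$
\omega(s)\le4\exp(1.1\gamma^2-\gamma\Delta+3W^2)\le4\exp(-0.45\gamma\Delta+3W^2).
$$

Since $\gamma\Delta\ge\sqrt\Delta/4$, (D.3) follows.

*Case $\gamma>\Delta/2$.* The current parameters come from an M-step. So $\sum_c\rho_c\theta_c=\bar x:=\mathbb E_P[x]\in[0,1]$ and $\sum_c\rho_c\theta_c^2\le\mathbb E_P[x^2]\le2\sqrt\Delta$. Write a sample as its true mean plus standard noise, and apply Cauchy–Schwarz to the noise. This gives $\theta_1\le\frac54\Delta+\rho_1^{-1/2}\le1.3\Delta$.

By Jensen's inequality, $S(x)\ge e^{\bar xx-\sqrt\Delta}$. Take the geometric mean of this bound and $S(x)\ge\rho_1e^{\theta_1x-\theta_1^2/2}$. With $a=(\theta_1+\bar x)/2-s=\theta_1/2+O(1)$, we get

$$
\log Z_Q(s)\le\frac{\theta_1^2}4-a\Delta+\frac{a^2}2+O(\sqrt\Delta)=\theta_1\Big(\frac38\theta_1-\frac\Delta2\Big)+O(\Delta)\le-\frac{\Delta^2}{160}+O(\Delta).
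$$

This proves (D.3).

Let $\xi=2\Delta e^{-\sqrt\Delta/10}$. By (D.3) and (a), $0\le\theta_c'-F(\theta_c)\le\xi$ for all $c\ge2$. We now check (D.2) at the next step.

- Since $F$ is $1$-Lipschitz and $F(\theta_m)\le0$, both $\theta_2'-\theta_m'$ and $\theta_2'$ are at most $W+\xi$.
- Let $s_0=\max(F(\theta_2),0)$, so that $s_0\le\min(F(\theta_1),W)$. Then $\theta_1'\ge s_0+\pi(\Delta-W)$, while $\max(\theta_2',0)\le s_0+\xi$. The difference is at least $f/4$.
- By (D.1), $\rho_1'\ge\rho_1'\omega_1\ge\pi-\omega(s)\ge\pi/2$.

So (D.2) persists with $W+\xi$ in place of $W$. Over $e^{\sqrt\Delta/20}\le1/\xi$ steps, $W$ grows by at most $1$. Thus $\theta_2=O(1)$ throughout. ∎

## E Proof of Theorem 9

Write $B^*$ for the product distribution in the statement, and allow any $B$ with $\nu\le\pi$. Implicit constants depend on $r$, $\delta$ and $B^*$, and never on $h^{(0)}$. The operator

$$
\Pi\phi(y)=\sum_i\mathbb E_{B^*}[\phi\mid y_i]-(n-1)\,\mathbb E_{B^*}[\phi]
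$$

fixes every function of the form $\sum_i\phi_i(y_i)$. In particular it fixes $g_c-g_j=\log u_c-\log u_j$, and also $\dot g_c-\dot g_j$.

Let $\gamma=\max_{c,j}\operatorname{osc}_y(g_c-g_j)$. Since $1/u_c=\sum_je^{g_j-g_c}$, we have $\operatorname{osc}_y\log u_c\le\gamma$. In the same way $\operatorname{osc}_y\log v_c\le\gamma$. Initially $\gamma\le2n\sqrt\pi$ and $u_c\ge\delta^{r+1}e^{-n\sqrt\pi}$.

**The slow phase.** Suppose that every difference $g_c(y)-g_j(y)$ is within $\sqrt\pi$ of its initial value. Then $\gamma=O(\sqrt\pi)$ and $u_c=\Omega(1)$, so $\omega$ and $\zeta$ are $O(\pi)$ by (A.2).

Hoeffding's lemma states that $0\le\log\mathbb E[e^\phi]-\mathbb E[\phi]\le(\operatorname{osc}\phi)^2/8$. Applied to each factor of $H_c$, it gives $|\log H_c-\Pi\log u_c|\le n\gamma^2/8$. By (A.3),

$$
|(g_c'-g_j')-(g_c-g_j)|\le n\gamma^2/4+2\zeta=O(\pi).
$$

So the supposition holds for all $t\le c_1/\sqrt\pi$, for some constant $c_1>0$.

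**The hypotheses of Lemma 4.** During this phase $\omega\le1$. Since $\operatorname{osc}_y\log v_j\le\gamma$, any two rows of $K$ agree entrywise up to a factor $e^\gamma$. Hence $\kappa\le\gamma=O(\sqrt\pi)$.

The derivative $\partial\log a_{ci}(s)$ is the average of $\partial\log u_c$ under the law proportional to $B(y)u_c(y)\mathbf 1_{y_i=s}$. This law is within total variation distance $\gamma+2\nu$ of $B^*(\cdot\mid y_i=s)$. The same holds for $a_c$, without the conditioning. Therefore

$$
\dot G_c=\Pi(\partial\log u_c)+O(\sqrt\pi)\,\alpha,\qquad\text{and so}\qquad\dot G_c-\dot G_j=\dot g_c-\dot g_j+O(\sqrt\pi)\,\alpha.
$$

By (A.5), for small $\pi$,

$$
\alpha'\le(1+O(\sqrt\pi))\,\alpha+O(\pi)\,\beta\le\tfrac78r\,\alpha+O(\pi)\,\beta.
$$

So Lemma 4 applies with $\eta=O(\sqrt\pi)$ and $T=\lfloor c_2/\sqrt\pi\rfloor$, for a small enough constant $c_2>0$. We have $m\le1/\delta$. We also have $D=O(\log(1/\pi))$ once $\pi$ is below the smallest positive value of $Q$. The factor $7m^2\sqrt D$ is then absorbed by the choice of $c_0$. ∎

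## F Proof of Theorem 10

In both settings, each point $(\mathbf 0,y)$ has probability $\Omega(1)$, and each point $(\mathbf 1,y)$ in the support has probability $\Omega(\pi^2)$. By multiplicative Chernoff bounds, the following hold except with probability $O(e^{-\Omega(N\pi^2)})\le e^{-\Omega(1/\pi)}$:

- the empirical frequency of each common point is within a factor $e^{\pi/8}$ of its probability;
- the empirical frequency of each rare point is within a factor $e^{0.1}$ of its probability.

On this event the empirical distribution is marked, with $\nu\le\pi/4$ and with rare weight within a factor $e^{0.1}$ of $\pi$. In the setting of Theorem 6 it satisfies (B.1). In the setting of Theorem 9 it satisfies the assumptions of Appendix E, where the change in $\pi$ affects only the implicit constants.

We apply Appendix B or Appendix E conditionally on the samples. Since $M\ge1$, the additional probability $e^{-\Omega(1/\pi)}$ is absorbed by decreasing $c_0$. ∎
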